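# The Price of Unanimity: Sharp Swarm Sizes for Best-Agent Decentralized Consensus-Based Optimization on a Narrow Well

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many agents the decentralized consensus-based optimization method of Bellavia, Fornasier, Malaspina and Roith needs to find a quadratic well of radius $r\to0$ that competes with a wide local minimum in dimension $d\ge2$. We consider exact evaluations, uniform initialization on a convex body, the best-agent limit $\alpha=\infty$, step sizes $\lambda\le1/2$, and every noise level allowed by their consensus condition. Let a fixed connected aperiodic network have $N$ nodes with $M\ge r^{-1/2}$ agents each. We prove that the threshold for success is
$$M\asymp r^{-(d-1/N)}\quad\text{agents per node}.$$
Below this scale, the method converges in probability to the local minimum for all these step sizes and noise levels. If $M\sim m\,r^{-(d-1/N)}$ and $\lambda=o(r)$, the success probability tends to $1-\exp(-c_Nm^N)$, with an explicit constant independent of the mixing matrix and the noise. Thus every added node raises the exponent of the swarm size needed at each node. If the step size is bounded away from zero and $M=o(r^{-d})$, the method fails for any number of nodes and any doubly stochastic mixing matrix. The results persist for sufficiently large finite $\alpha$, with a bound on $\alpha$ that we do not quantify.

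## 1 Introduction

In consensus-based optimization (CBO), a swarm drifts towards an average of its positions in which good agents receive exponentially large weights. The method was proposed by Pinnau, Totzeck, Tse and Martin [11]. Fornasier, Klock and Riedl [6] proved global convergence through its mean-field limit. Finite swarms in discrete time are analyzed in [2, 4, 7, 8, 9], and [3] exploits structure in the objective to reduce the dependence on the dimension. When the weight parameter $\alpha$ tends to infinity, the consensus point becomes the best agent. This version is studied in [5, 9]. It never loses its best value, because the best agent does not move.

Bellavia, Fornasier, Malaspina and Roith [1] recently introduced a decentralized version. Each of $N$ nodes holds $M$ agents and steers them towards a running estimate of the average of the $N$ local consensus points. They prove consensus formation. They also prove convergence in expectation, assuming that at every iteration up to a given horizon some agent is near the minimizer with high probability. For a simplified, decoupled dynamics, they verify this hitting assumption when the total number $NM$ of agents is large. It is natural to ask whether nodes and agents are also interchangeable for the true dynamics.

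In this paper we show that they are not, and we compute the loss on a family of objectives. Such an objective has a wide local minimum and a narrow global well of radius $r$, the *needle*. We work in the setting of Assumptions 2.1–2.3 below. In particular, $\alpha=\infty$, evaluations are exact, the network is fixed, and the noise satisfies the consensus condition of [1]. With small steps, one node needs order $r^{-(d-1)}$ agents, whereas $N$ connected nodes need order $r^{-(d-1/N)}$ agents *each* (Theorems 2.9 and 2.12). For instance, there are swarm sizes for which one node succeeds with probability above $0.99$, while two connected copies of that node succeed with probability tending to zero. For step sizes bounded away from zero, no number of nodes makes up for $M=o(r^{-d})$ (Theorem 2.8).

The mechanism is the following. As a swarm contracts towards the local minimum, its agents stream through the needle. In a single swarm, the first agent to enter stops the stream. In a network, that agent follows the average of all local consensus points, so one uninformed node suffices to drag it out again. The stream stops only when *all nodes have an agent in the needle at the same time*. At a given moment this has probability of order $(Mr^d)^N$, and there are order $1/r$ opportunities. The proofs must handle two difficulties. Every unsuccessful visit perturbs all later trajectories. Moreover, at the first unanimous moment the last agent to arrive is only at the rim of the needle.

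The closest earlier comparison that we know concerns island models in evolutionary computation. Lässig and Sudholt [10] give an example where frequent migration reduces an exponential speedup to a logarithmic one. Their islands keep the better of two solutions, so communication never erases a discovery. To our knowledge, neither the exponent $d-1/N$ nor the limit law has appeared before.

Several ingredients are borrowed. The diameter recursion in Lemma 2.4 is taken from [1]; see also [2, 9]. Lemma 2.5 is a fixed-sample version of the stopping-set property of Poisson processes; see [12]. For $N=1$, our volume computation is the classical swept-tube computation of a mean free path.

**Organisation of the paper.** Section 2 introduces the objectives, and Section 2.1 the scheme. The lower bounds are proved in Section 2.2 and the limit law in Section 2.3. Section 2.4 discusses finite $\alpha$, weak coupling and the hitting assumption.

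### 1.1 Notation

Superscripts label agents and nodes, and subscripts denote iterations and components. We write $\|\cdot\|$ for the Euclidean norm, $\odot$ for the componentwise product, $|A|$ for Lebesgue measure, and $v_d$ for the volume of the unit ball of $\mathbb R^d$. The closed ball of radius $\rho$ about $x^*$ is $\mathcal B_\rho$. We set $J=\frac1N\mathbf 1\mathbf 1^\top$.

Limits are taken as $r\to0$, and $M,\lambda,\sigma$ may depend on $r$. "With high probability" means with probability tending to one. The symbols $o_{\mathbb P}$ and $O_{\mathbb P}$ refer to bounds in probability. The constant $\Lambda$ may change from line to line and does not depend on $r,M,\lambda,\sigma$.

## 2 Decentralized CBO on a narrow well

We minimize
$$f_r(x)=\min\Big\{g(x),\ \frac{\|x-x^*\|^2}{r^2}\Big\},\qquad 0<r\le\tfrac14 .$$

**Assumption 2.1.**

1. The dimension is $d\ge2$, and $\|x^*\|=1$.
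2. The function $g$ is continuous, its level sets have measure zero, $g(0)=1$, and $\inf_{\|x\|\ge\delta}g(x)>1$ for every $\delta>0$.
3. The initial positions are i.i.d. and uniform on a compact convex set $D$ whose interior contains $0$ and $x^*$.

One example is $g(x)=1+\|x\|^2$ and $D=[-2,2]^d$. The function $f_r$ has a local minimum at $0$ and its unique global minimum at $x^*$. It satisfies the growth conditions of [1, Assumption 2.1]. We put
$$s_*=\max\{s: sx^*\in D\}>1,\qquad t_*=\log s_* .$$

### 2.1 Discrete-time finite-particle regime

Node $i$ holds a set $\mathcal M_i$ of $M$ agents. Let $W$ be doubly stochastic and set $a=1-\lambda$. The scheme of [1] is
$$
\begin{aligned}
X^\ell_{k+1}&=aX^\ell_k+\lambda Z^i_k+\sigma(X^\ell_k-C^i_k)\odot\xi^\ell_k,\qquad \ell\in\mathcal M_i,\\
Z^i_{k+1}&=\sum_jw_{ij}Z^j_k+C^i_{k+1}-C^i_k,\qquad Z^i_0=C^i_0 .
\end{aligned}\tag{1}
$$
The $\xi^\ell_k$ are independent standard Gaussian vectors, independent of the initial positions. The point $C^i_k$ is the average of the agents of node $i$ with weights proportional to $e^{-\alpha f_r}$. **Unless stated otherwise, $\alpha=\infty$.** Then $C^i_k$ is the position of the best agent of node $i$, which we call its *leader*. Ties are broken by the smallest index.

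**Assumption 2.2.** We have $0<\lambda\le\frac12$, $\sigma\ge0$, $M\ge r^{-1/2}$, and
$$\vartheta:=1-\lambda+4\sigma\big(\log(\sqrt2M)\big)^{1/2}<1 .$$

The last inequality is the consensus condition of [1]. It implies $\sigma^2\le\lambda^2/(16\log M)$.

**Assumption 2.3.** The number $N\ge1$ and the symmetric doubly stochastic matrix $W$ do not depend on $r$, and $\gamma:=\|W-J\|_2<1$.

This covers every mixing matrix admitted in [1] that does not have the eigenvalue $-1$. The case $N=1$ is serial CBO.

Let $\bar C_k=\frac1N\sum_iC^i_k$. By (1), this is also the average of the $Z^i_k$. Our first lemma defines the output of the method.

**Lemma 2.4.** *Let Assumptions 2.1 and 2.2 hold, with any $\alpha\in(0,\infty]$, any $N$ and any doubly stochastic $W$. The mean $\bar X_k$ of all agents converges almost surely to a limit $X_\infty$, and*
$$\mathbb E\|X_\infty-\bar C_k\|\le\Lambda_De^{-\lambda k/6},$$
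*where $\Lambda_D$ depends only on $D$.*

*Proof.* Let $\Delta^i_{k,s}$ be the diameter of the $s$-th components at node $i$. Subtracting two updates gives
$$\Delta^i_{k+1,s}\le\big(a+2\sigma\max_{\ell\in\mathcal M_i}|\xi^\ell_{k,s}|\big)\Delta^i_{k,s}.$$
The expected maximum is at most $\sqrt{2\log(2M)}$. Since $M\ge2$ and $\vartheta<1$,
$$2\sigma\sqrt{2\log(2M)}\le\lambda\sqrt{\log(2M)/\log(2M^2)}\le\tfrac56\lambda .$$
Hence $\Delta_k=\frac1N\sum_{i,s}\mathbb E\Delta^i_{k,s}$ is at most $d\operatorname{diam}(D)e^{-\lambda k/6}$. We have $\mathbb E\|\bar C_k-\bar X_k\|\le\Delta_k$. Averaging (1) gives $\mathbb E\|\bar X_{k+1}-\bar X_k\|\le(\lambda+\sigma)\Delta_k\le2\lambda\Delta_k$. Summing over the iterations proves the claim. ∎

Under Assumption 2.3, all agents converge to $X_\infty$ by [1, Theorem 2.9]. The proof of that theorem uses only that $C^i_k$ is a convex combination of the agents of node $i$. We do not need this fact.

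The *data* of an agent are $\omega=(x_0,(\xi_t)_{t\ge0})$, and we call their law $\nu$. Given the sequences $C^i$ and $Z^i$, any $\omega$ defines a *test agent* at node $i$ by
$$x_{t+1}=ax_t+\lambda Z^i_t+\sigma(x_t-C^i_t)\odot\xi_t .$$
A test agent does not influence the scheme. A real agent coincides with the test agent that has the same data.

We use three representations. The first is
$$x_k=b^i_k+a^k(x_0+\Xi_k),\tag{2}$$
where
$$b^i_k=\lambda\sum_{t<k}a^{k-1-t}Z^i_t,\qquad \Xi_k=\sigma\sum_{t<k}a^{-t-1}(x_t-C^i_t)\odot\xi_t .$$
The second is
$$x_k=\Pi_k\odot x_0+E_k,\qquad \Pi_{k,s}=\prod_{t<k}(a+\sigma\xi_{t,s}),\tag{3}$$
where $E_k$ is the test agent with the same noise started at $0$. For the third, put $Y^i_k=\lambda\sum_{t<k}(Z^i_t-\bar C_t)$. For $h\le k$,
$$x_k=a^{k-h}x_h+\lambda\sum_{t=h}^{k-1}a^{k-1-t}\bar C_t+R_{h,k},\tag{4}$$
$$R_{h,k}=\sum_{t=h}^{k-1}a^{k-1-t}\big(Y^i_{t+1}-Y^i_t+\sigma(x_t-C^i_t)\odot\xi_t\big).$$

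Summing the second line of (1) gives $Y_{k+1}=WY_k+\lambda(I-J)C_k$. Under Assumption 2.3 it follows that
$$\|Y^i_k\|\le\lambda\sqrt N\sum_{t<k}\gamma^{k-1-t}\max_j\|C^j_t-x^*\| .\tag{5}$$
To estimate $R_{h,k}$ we use summation by parts:
$$\sum_{t=h}^{k-1}a^{k-1-t}(u_{t+1}-u_t)=u_k-a^{k-h}u_h-\lambda\sum_{t=h}^{k-1}a^{k-1-t}u_t .\tag{6}$$

The next lemma provides independence despite the interaction. Choose *inspection sets* $O_k\subset\mathbb R^d$, where $O_k$ is determined by the consensus points before time $k$. An agent becomes *exposed* at the first time $k$ at which it is a leader or lies in $O_k$.

The *record* up to time $k$ lists the leaders' indices and the exposure times up to $k$. Let $\mathcal F_k$ be generated by this record and the complete data of the agents exposed by time $k$. Define
$$\mathcal S^i_k=\{\omega:\ f_r(x_t)>f_r(C^i_t)\text{ and }x_t\notin O_t\text{ for all }t\le k\}.$$
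For $k=-1$, the $\sigma$-algebra is trivial and $\mathcal S^i_{-1}$ is the whole data space.

**Lemma 2.5.** *Let Assumptions 2.1 and 2.2 hold, with any $N$ and any doubly stochastic $W$.*

1. *Almost surely, no two agents of one node ever have the same objective value.*
2. *Given $\mathcal F_k$, the data of the unexposed agents are independent. Those at node $i$ have law $\nu(\,\cdot\mid\mathcal S^i_k)$.*

*Proof.* Prescribe the leaders before time $k$, which can be done in finitely many ways. For fixed noise, the $s$-th components of two agents $\ell,\ell'$ of one node are linear forms in the initial $s$-th components. Both forms equal $1$ on the all-ones vector. Their difference has coefficients that are polynomial in the noise, and for zero noise it equals $a^k(x^\ell_{0,s}-x^{\ell'}_{0,s})$. Thus the forms are almost surely distinct, hence linearly independent. The pair of positions therefore has a density. Level sets of $f_r$ are null, which proves part 1.

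Now fix a record. The data of its exposed agents determine $C_t,Z_t,O_t$ for $t\le k$, by running (1) with the prescribed leaders. By induction on $t$, and up to ties, this record occurs exactly when two conditions hold. One involves only the exposed data. The other is that every remaining agent has its data in the set $\mathcal S^i_k$ of its node. Fubini's theorem gives part 2. ∎

### 2.2 Failure below the threshold

For the next two lemmas, let Assumptions 2.1–2.3 hold and let $\lambda\to0$. Fix $T>0$ and set
$$K=\lceil T/\lambda\rceil,\qquad n=\lceil r/\lambda\rceil,\qquad p=Mr^d .$$
Let $\lambda^{1/4}\le\eta\le\eta_0$, where $\eta_0\le1/20$ is a sufficiently small constant. Constants may depend on $T$, but not on $\eta$.

Node $i$ is *informed* at time $k$ if $C^i_k\in\mathcal B_{2r}$. Let $U_k$ be the number of uninformed nodes. The *unanimity time* is
$$\tau=\inf\{k:U_k=0\}.$$
A time $k$ is *regular* if both of the following hold:

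- **(a)** $\{f_r\le f_r(C^i_k)\}\subset\{\|x\|\le\eta\}\cup\mathcal B_{(1+\eta)r}$ for every $i$;
- **(b)** $\lambda\,\#\{t\le k:U_t<N\}\le\eta$.

Let $\theta$ be the first irregular time and $\bar k=\min\{\theta,\tau,K\}$. The event $\{k\le\bar k\}$ belongs to $\mathcal F_{k-1}$.

For a constant $\Lambda_0$, call an agent *tame* if $|a^{-k}\Pi_{k,s}-1|\le\Lambda_0\sqrt\lambda$ for all $s$ and all $k\le K$. This depends only on its noise. Conditioning on the noise in (3) gives
$$\nu(\text{tame},\ x_k\in A)\le(1+o(1))\,e^{d\lambda k}\,|A|/|D|\tag{7}$$
for every Borel set $A$ and $k\le K$. A tame agent is *good up to $k$* if
$$\|\Xi_t-\Xi_h\|\le\Lambda_0\sqrt{\lambda(\lambda(t-h)+r)}\qquad\text{for all }h\le t\le k .$$
Let $\mathcal G$ be the event that all real agents are good up to $\theta\wedge K$, and that every point of $D$ is within $r^{1/(3d)}$ of the initial swarm of each node.

**Lemma 2.6.** *For $\Lambda_0$ large and $r$ small, the following hold.*

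1. *$\mathbb P(\mathcal G)\to1$. On $\{k\le\theta\wedge K\}$, a test agent with fresh noise and any starting point in $D$ is good up to $k$ with probability at least $1-M^{-3}$.*
2. *If an agent is good up to $k\le\theta\wedge K$, then for $h\le k$,*
$$\|R_{h,k}\|\le\Lambda\sqrt{\lambda(\lambda(k-h)+r)},\qquad\|b^i_k\|\le4\eta,\qquad\|x_k-a^kx_0\|\le4\eta .\tag{8}$$
*In particular, $\|x_h\|\le\eta$ implies $\|x_k\|\le9\eta$.*
3. *For every constant $A$ there is a constant $L$ with this property: if an agent is good up to $k\le\bar k$ and $x_h,x_k\in\mathcal B_{Ar}$ with $h\le k$, then $k-h\le Ln$.*

*Proof.* We use the exponential maximal inequality. If a martingale starts at zero and has conditionally centred Gaussian increments of variance at most $w$, then its modulus exceeds $z$ within $q$ steps with probability at most
$$2\exp\big(-z^2/(2qw)\big).\tag{9}$$

Before $\theta$, the consensus points have norm at most $2$. So (5) gives $\|Y^i_k\|\le\Lambda\lambda$ for $k\le\theta$. For such $k$, conditions (a) and (b) give $\lambda\sum_{t<k}a^{k-1-t}\|\bar C_t\|\le3\eta$. With (6), this yields $\|b^i_k\|\le3\eta+\Lambda\lambda\le4\eta$.

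Stop $\Xi$ at $\theta\wedge K$, or when its norm exceeds $1$. Until then $x_t-C^i_t$ is bounded by (2). Hence (9) applies to each component with $w=\Lambda\lambda^2/\log M$, both for real agents and for test agents.

Apply (9) on each interval whose endpoints are multiples of $n$ in $[0,K+n]$. Take $z$ to be a large constant times $\lambda\sqrt q$, where $q$ is the length of the interval. There are $O(r^{-2})=O(M^4)$ intervals, so the total failure probability is at most $M^{-3}/2$. Any $[h,t]$ lies in such an interval of length at most $t-h+2n$, and $\lambda n\le r+\lambda$. This gives the required bound on $\Xi_t-\Xi_h$. The bound is $o(1)$, so the norm of $\Xi$ never exceeds $1$.

Tameness follows from (9) applied to the martingale $a^{-k}\Pi_{k,s}-1$, stopped when its modulus exceeds $1$.

Next, cover $D$ by $O(r^{-1/3})$ balls of radius $\frac12r^{1/(3d)}$ centred in $D$. By convexity, each has initial mass at least $r^{1/3}/\Lambda$. As $M\ge r^{-1/2}$, a given swarm meets all of them with high probability. This proves part 1. Part 2 follows from (4), (6) and the bounds above.

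For part 3, at each $t<\bar k$ some consensus point has norm at most $\eta$, and all have norm at most $1+2r$. Hence $\langle\bar C_t,x^*\rangle\le1-\frac1{2N}$. Taking the inner product of (4) with $x^*$ gives
$$\frac{1-a^{k-h}}{2N}\le2Ar+\Lambda\sqrt{\lambda(\lambda(k-h)+r)} .$$
The left side is at least $\lambda(k-h)/\Lambda$. Thus $\lambda(k-h)=O(r+\lambda)$, as claimed. ∎

All our inspection sets will lie within $O(r)$ of $x^*$. Let $k\le\bar k$. By (a) and (8), a good test agent outside $\mathcal S^i_{k-1}$ starts within $\Lambda\eta+O(r)$ of the line $\mathbb Rx^*$. The same holds for a good real agent exposed before $k$. Since $d\ge2$,
$$\nu(\mathcal S^i_{k-1})\ge1-\Lambda\eta-o(1)\ge\tfrac12\qquad\text{on }\{k\le\bar k\}.\tag{10}$$

The next lemma shows that unanimity is rare and that the method fails without it.

**Lemma 2.7.** *Suppose in addition that $p\to0$, and fix $\eta\in(0,\eta_0]$. Then*

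1. *$\mathbb P(\theta\le\tau\wedge K)\to0$;*
2. *$\mathbb P(\tau\le K)\le\Lambda p^N/\max\{\lambda,r\}+o(1)$;*
3. *$\lim_{T\to\infty}\limsup_{r\to0}\mathbb P(\tau>K,\ \|X_\infty\|>\delta)=0$ for every $\delta>0$.*

*Proof.* Call the multiples of $n$ *grid times*. If $h$ is the last grid time not exceeding $k$, then either $h=k$ or $\lambda\le\lambda(k-h)<r$. So, by (4) and (8), there is a constant $A\ge2$ such that a good agent in $\mathcal B_{2r}$ at time $k\le\bar k$ was in $\mathcal B_{Ar}$ at time $h$.

Take $O_h=\mathcal B_{Ar}$ at grid times and $O_h=\emptyset$ otherwise. An agent *arrives* at a grid time $h\le\bar k$ if it is tame, is unexposed before $h$, and lies in $\mathcal B_{Ar}$. This event is $\mathcal F_h$-measurable. By Lemma 2.5, (7) and (10), arrivals at $h$ are independent given $\mathcal F_{h-1}$, and each has probability at most $\Lambda r^d$.

On $\mathcal G$, every agent in $\mathcal B_{2r}$ at a time $k\le\bar k$ has arrived during $[k-Ln,k]$. To see this, let $h$ be its first grid time in $\mathcal B_{Ar}$. Lemma 2.6(3) gives $k-h\le Ln$. The agent was not in $\mathcal B_{2r}$ before $h$, by the choice of $A$ and $h$. It was never within $\eta$ of $0$, by Lemma 2.6(2). By (a), it was therefore not a leader before $h$, and so it arrives at $h$.

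For part 1, let $k\le\bar k$ and work on $\mathcal G$. For small $\eta_0$, (8) gives $-a^{-k}b^i_k\in D$. By (2), node $i$ has an agent within $r^{1/(3d)}+\Lambda\sqrt\lambda$ of $0$. Hence $f_r(C^i_k)\le1+o(1)$, and (a) holds at time $k$. Each arrival accounts for at most $Ln+1$ times with an informed node. Therefore
$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\lambda\#\{t\le\bar k:U_t<N\}\big]\le\lambda(Ln+1)(K/n+1)\Lambda p=O(p).$$
By Markov's inequality, (b) holds at $\bar k$ with high probability. So $\bar k$ is regular with high probability, which is part 1.

On $\mathcal G\cap\{\tau=\bar k\}$, all $N$ nodes have an arrival in one interval of length $Ln$. There are $O(K/n+1)=O(1/\max\{\lambda,r\})$ choices for the $N$ arrival times. By successive conditioning, each choice has probability at most $(\Lambda p)^N$. Together with part 1, this proves part 2.

On $\mathcal G\cap\{\theta>K\}$, (8) gives $\|\bar C_K\|\le e^{-T}\operatorname{diam}D+4\eta$. By part 1, Lemma 2.4 and Markov's inequality, the upper limit in part 3 is at most
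$$\big(\Lambda_De^{-T/6}+e^{-T}\operatorname{diam}D+4\eta\big)/\delta .$$
Let $\eta\to0$ and then $T\to\infty$. ∎

We now treat steps that do not tend to zero. Here no assumption on the network is needed.

**Theorem 2.8.** *Let Assumptions 2.1 and 2.2 hold, with $\alpha=\infty$ and $\lambda\ge\lambda_0$ for a constant $\lambda_0>0$. Let $N$ and the doubly stochastic matrix $W$ depend on $r$ in any way. If $Mr^d\to0$, then $X_\infty\to0$ in probability.*

*Proof.* Let $\iota$ be an independent uniformly chosen node. We show by induction that $\mathbb E\|C^\iota_k\|\to0$ for every fixed $k$. Lemma 2.4 then gives $\limsup\mathbb E\|X_\infty\|\le\Lambda_De^{-\lambda_0k/6}$ for every $k$, which suffices. Constants in this proof may depend on $k$, but not on $N$ or $W$.

From (1),
$$Z_k=C_k+\sum_{t<k}(W^{k-t}-W^{k-t-1})C_t .$$
Double stochasticity gives $\|Z^\iota_k\|_{L^q}\le2\sum_{t\le k}\|C^\iota_t\|_{L^q}$ for $q=1,2$. Moreover, $m^i_k=\max_{\ell\in\mathcal M_i}\|X^\ell_k\|$ satisfies
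$$m^i_{k+1}\le\big(1+2\sigma\max_{\ell\in\mathcal M_i,\,s}|\xi^\ell_{k,s}|\big)m^i_k+\|Z^i_k\| .$$
The factor in parentheses is independent of the past and bounded in $L^2$. Hence $C^\iota_k$ is bounded in $L^2$, and it is enough to prove convergence in probability.

By the induction hypothesis, there is a deterministic $\delta=o(1)$ such that, with high probability, $\|C^\iota_t\|+\|Z^\iota_t\|\le\delta$ for all $t<k$. We work on this event. With empty inspection sets, it is determined by $\iota$ and $\mathcal F_{k-1}$.

Call an agent *mild* if $\sigma|\xi_{t,s}|\le\frac13$ for all $s$ and $t<k$. This fails with probability at most $2dkM^{-3}$, so all agents of node $\iota$ are mild with high probability. For a mild agent and $t\le k$, (3) holds with
$$\Pi_{t,s}\in[6^{-k},2^k],\qquad\|E_t\|\le\Lambda\delta .$$
In particular, $\nu(\text{mild},\,x_t\in A)\le\Lambda|A|$.

For $t<k$ we have $f_r(C^\iota_t)\le1+o(1)$, so the corresponding sublevel set has measure $o(1)$. Thus $\nu(\mathcal S^\iota_{k-1})=1-o(1)$. By Lemma 2.5, the probability that an unexposed mild agent of node $\iota$ is in $\mathcal B_{2r}$ at time $k$ is $O(Mr^d)=o(1)$. An exposed mild agent was once within $\delta$ of $0$, so by (3) it is still within $\Lambda\delta$ of $0$.

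Finally, with high probability some agent of node $\iota$ starts within $r^{1/(3d)}$ of $0$. This agent is within $o(1)$ of $0$ at time $k$. Hence, with high probability, $f_r(C^\iota_k)\le1+o(1)$ and $C^\iota_k\notin\mathcal B_{2r}$. This forces $C^\iota_k\to0$. ∎

We can now prove the first main result.

**Theorem 2.9.** *Let Assumptions 2.1–2.3 hold, with $\alpha=\infty$. If*
$$M=o\big(r^{-d}\max\{\lambda,r\}^{1/N}\big),$$
*then $X_\infty\to0$ in probability. In particular, this holds for all admissible $\lambda$ and $\sigma$ when $M=o(r^{-(d-1/N)})$.*

*Proof.* The hypothesis implies $p\to0$. Passing to subsequences, we may assume that $\lambda$ is bounded away from zero or tends to zero. The first case is covered by Theorem 2.8. In the second, Lemma 2.7(2) gives $\mathbb P(\tau\le K)\to0$ for every $T$, and Lemma 2.7(3) concludes the proof. ∎

### 2.3 The limit law at the threshold

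In this section Assumptions 2.1–2.3 hold, and
$$\lambda=o(r),\qquad Mr^{d-1/N}\to m\in(0,\infty).\tag{11}$$
Then $p\to0$, $p^N\sim m^Nr$ and $M^{-3}=o(r^d)$. Fix $T>t_*+1$. By Lemma 2.7(1) and a diagonal argument, we may let $\eta\to0$ so slowly that $\eta\ge\lambda^{1/4}$ and $\mathbb P(\theta\le\tau\wedge K)\to0$.

The *rescaled position* of a point $x$ is $(x-x^*)/r$. For $\varepsilon\in(0,1)$, let $\mathcal A_\varepsilon$ be the event that $\tau<\theta$, that $\lambda\tau\le t_*-\varepsilon$, and that the rescaled positions $P^i_\tau$ of the leaders at time $\tau$ satisfy
$$\max_i\|P^i_\tau-s_0x^*\|\le1-\varepsilon\qquad\text{for some }s_0\in[\varepsilon,3].\tag{12}$$
Condition (12) says that further drift towards $0$ would carry all these agents strictly inside the needle. Define
$$c_N=\frac{v_{d-1}\,v_d^{\,N-1}\,\big(s_*^{Nd}-1\big)}{d\,|D|^N}.\tag{13}$$

We first compute the probability of unanimity.

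**Lemma 2.10.** *We have $\mathbb P(\tau\le K)\to1-e^{-c_Nm^N}$ and*
$$\lim_{\varepsilon\to0}\limsup_{r\to0}\mathbb P\big(\{\tau\le K\}\setminus\mathcal A_\varepsilon\big)=0 .$$

*Proof.* Fix $B\ge10$ and a small $\varepsilon>0$. Below, $\Lambda$ does not depend on $B$ or $\varepsilon$. The $o(1)$ terms may depend on them, but are uniform in times, agents and sets.

*Step 1: motion near the needle.* Define the cumulative drift
$$\varphi_k=\frac{\lambda}{Nr}\sum_{t<k}U_t .$$
Before $\tau$, its increments lie between $\lambda/(Nr)$ and $\lambda/r=o(1)$. For $t<\theta$ we have $\bar C_t-x^*=-(U_t/N)x^*+o(1)$.

Consider a good agent and times $h\le k\le\bar k$ with $k-h=O(n)$, at one of which the agent is within $O(r)$ of $x^*$. By (4) and (8),
$$(x_k-x_h)/r=-(\varphi_k-\varphi_h)x^*+o(1).\tag{14}$$

Define *checkpoints* $k_j=\inf\{k:\varphi_k\ge jB\}$ for $j\ge0$. The event $\{k_j=k\}$ is determined before time $k$. If $k_j\le\bar k$, then $\varphi_{k_j}=jB+o(1)$, and (b) gives $\lambda k_j=jBr+o(1)$. Put
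$$\mathcal O=\{sx^*+w:\ 3\le s\le B,\ w\perp x^*,\ \|w\|\le2\},$$
$$\mathcal U=\{P:\ \|P\|\le2B,\ \langle P,x^*\rangle\ge3\}\supset\mathcal O .$$
We now use the inspection set $x^*+r\mathcal O$ at checkpoints, and the empty set at other times.

Suppose a good agent has rescaled position in $\mathcal U$ at time $k_j\le\bar k$. We claim that it was not exposed earlier; for a test agent, the claim is that it belongs to $\mathcal S^i_{k_j-1}$. It was never within $\eta$ of $0$, by Lemma 2.6(2). Suppose it was in $\mathcal B_{2r}$ or in an inspection set at a time $h<k_j$. Then $k_j-h=O(n)$ by Lemma 2.6(3). By (14), its rescaled coordinate along $x^*$ at time $h$ was at least $3+\varphi_{k_j}-\varphi_h-o(1)$. This exceeds $2$, and it exceeds $B$ if $h$ is a checkpoint. This contradiction, together with (a), proves the claim.

*Step 2: conditional probabilities.* Work on $\{k_j=k\le\bar k\}$, and condition on $\mathcal F_{k-1}$. Combine the claim with Lemma 2.5, Lemma 2.6(1), (7) and (10). An unexposed agent then has its rescaled position in a Borel set $A\subset\mathcal U$ with probability at most
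$$r^d\big(e^{djBr}|A|/|D|+o(1)\big).\tag{15}$$

This is an asymptotic equality for $j\in\mathcal J:=\{j:jBr\le t_*-\varepsilon\}$. Indeed, apply Lemma 2.6 with starting point $0$. Outside a noise event of probability $M^{-3}$, the noise is tame and $\|E_k\|\le4\eta$. The preimage of $x^*+r\mathcal U$ under (3) then lies within $o(1)$ of $e^{jBr}x^*$, hence inside $D$.

By the observation before (10), there is a deterministic $\beta=o(1)$ such that, with high probability, at most $\beta M$ agents are exposed before $\bar k$. Let $A_j$ be the event that $k_j\le\bar k$ and at most $\beta M$ agents are exposed before $k_j$.

For $\mathcal T\subset\mathcal U^N$, let $F_j(\mathcal T)$ be the event that $A_j$ holds and that some previously unexposed agents, one per node, have their tuple of rescaled positions in $\mathcal T$ at time $k_j$. On $A_j$, (15) and a union bound give
$$\mathbb P\big(F_j(\mathcal T)\mid\mathcal F_{k_j-1}\big)\le r\Big(\frac{m^Ne^{NdjBr}|\mathcal T|}{|D|^N}+o(1)\Big).\tag{16}$$
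For $j\in\mathcal J$ this is again an asymptotic equality. To see this, require also that no other unexposed agent lies in $\mathcal U$. The events for different tuples then become disjoint, and their probabilities change by a factor $1-O(p)$. Summing (16) over $j$ yields
$$\mathbb P\Big(\bigcup_jF_j(\mathcal T)\Big)\le\Lambda|\mathcal T|/B+o(1).\tag{17}$$

*Step 3: tuples that fit into the needle.* For $0<\rho\le2$, let $\mathcal T_\rho$ consist of the tuples $(P^i)\in\mathcal O^N$ with $\max_i\|P^i-sx^*\|\le\rho$ for some shift $s$. Then
$$\big|\,|\mathcal T_\rho|-BNv_{d-1}v_d^{N-1}\rho^{Nd-1}\big|\le\Lambda .\tag{18}$$

To prove this, parametrize a fitting tuple by its least shift. After this shift, one of the $N$ points lies on the hemisphere $\{\|P\|=\rho,\ \langle P,x^*\rangle\ge0\}$, and this point is unique outside a null set. It is determined by its projection on $(x^*)^\perp$. The other points range freely over the ball. This change of variables is a shear with Jacobian one, so the measure per unit shift is $Nv_{d-1}v_d^{N-1}\rho^{Nd-1}$. All tuples with least shift in $[5,B-2]$ lie in $\mathcal O^N$, and all tuples in $\mathcal T_\rho$ have least shift in $[1,B+2]$. This proves (18).

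Let $F=\bigcup_{j\in\mathcal J}F_j(\mathcal T_{1-\varepsilon})$. The $j$-th event in this union is $\mathcal F_{k_j}$-measurable, since $\mathcal O$ is inspected. The conditional probabilities in (16) are $O(r)$, and their sum over $\mathcal J$ tends to
$$\Gamma=\frac{m^N|\mathcal T_{1-\varepsilon}|}{B|D|^N}\int_0^{t_*-\varepsilon}e^{Ndt}\,dt .$$
Successive conditioning gives
$$\mathbb P(F^c)\ge e^{-\Gamma}-o(1),\qquad\mathbb P\Big(F^c\cap\bigcap_{j\in\mathcal J}A_j\Big)\le e^{-\Gamma}+o(1).\tag{19}$$
By (18), $\Gamma\to c_Nm^N$ as $B\to\infty$ and $\varepsilon\to0$.

*Step 4: comparison with unanimity.* We may assume that $\mathcal G$ holds, that $\theta>\tau\wedge K$, and that at most $\beta M$ agents are exposed before $\bar k$. We use the following consequence of $g\ge1$: a node that has an agent in the interior of $\mathcal B_r$ is informed.

Suppose $\tau>K$. Then $A_j$ holds for all $j\in\mathcal J$. If $F_j(\mathcal T_{1-\varepsilon})$ occurred for such a $j$, (14) would put the whole tuple in the interior of $\mathcal B_r$ within $O(n)$ further steps. This contradicts $\tau>K$. Hence
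$$\mathbb P(\tau>K)\le e^{-\Gamma}+o(1).\tag{20}$$

Suppose instead that $\tau\le K$. By (8), $a^{-\tau}x^*$ is within $o(1)$ of $D$, so $\lambda\tau\le t_*+o(1)$. Let $k_j$ be the last checkpoint not exceeding $\tau$, and put $q=\varphi_\tau-\varphi_{k_j}\in[0,B)$. We trace the leaders at time $\tau$ backwards by (14).

If $q>B-2$, their rescaled positions at $k_j$ are within $7$ of $Bx^*$. If $q<5$ and $j\ge1$, the same holds at $k_{j-1}$. This ball lies in $\mathcal U$. By the claim in Step 1 and (17), these two cases have probability at most $\Lambda/B+o(1)$. If $q<5$ and $j=0$, some agent starts in $\mathcal B_{7r}$, which has probability $O(p)$.

In the remaining case $5\le q\le B-2$, these agents realize $F_j(\mathcal T_{1+\varepsilon})$. By (17) and (18), excluding tuples in $\mathcal T_{1+\varepsilon}\setminus\mathcal T_{1-\varepsilon}$ costs probability at most $\Lambda(\varepsilon+1/B)+o(1)$. By (16), excluding indices with $|jBr-t_*|\le\varepsilon$ costs at most $\Lambda\varepsilon+o(1)$. After these exclusions, the agents realize $F_j(\mathcal T_{1-\varepsilon})$ with $j\in\mathcal J$. So (19) gives
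$$\mathbb P(\tau\le K)\le1-e^{-\Gamma}+\Lambda(\varepsilon+1/B)+o(1).\tag{21}$$

Let $s\ge2$ be a shift for their tuple. Then $q\le s-\varepsilon/2$. Otherwise $\varphi-\varphi_{k_j}$ would pass $s-3\varepsilon/4$ before $\tau$, and at that time all $N$ agents would be in the interior of $\mathcal B_r$. Thus $s_0=s-q\ge\varepsilon/2$. By (14), $\|P^i_\tau-s_0x^*\|\le1-\varepsilon+o(1)$, which also gives $s_0\le3$. Hence $\mathcal A_{\varepsilon/2}$ holds, and
$$\mathbb P\big(\{\tau\le K\}\setminus\mathcal A_{\varepsilon/2}\big)\le\Lambda(\varepsilon+1/B)+o(1).$$
Letting $B\to\infty$ and $\varepsilon\to0$ here and in (20)–(21) completes the proof. ∎

We next show that unanimity leads to success. An agent on the rim may be pushed out again. However, the drift then resumes, and by (12) it pushes the agent back in.

**Lemma 2.11.** *For all $\varepsilon\in(0,1)$ and $\delta>0$, we have $\mathbb P\big(\mathcal A_\varepsilon\cap\{\|X_\infty-x^*\|>\delta r\}\big)\to0$.*

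*Proof.* Let $K'=\lceil7\log(1/r)/\lambda\rceil$. By Lemma 2.4, $\|X_\infty-\bar C_{K'}\|=o_{\mathbb P}(r)$. It suffices to prove $\|\bar C_{K'}-x^*\|=o_{\mathbb P}(r)$ on $\mathcal A_\varepsilon$. In this proof, martingales refer to the natural filtration of (1).

Since $C^i_t$ is the position of an agent of node $i$, (2) gives
$$\|X^\ell_t-C^i_t\|\le a^t\big(\operatorname{diam}D+2\max_{\ell'}\|\Xi^{\ell'}_t\|\big),\qquad\ell\in\mathcal M_i .\tag{22}$$
Stop when the maximum exceeds $1$, and apply (9) with $q=K'$ and $w=\Lambda\lambda^2/\log M$. As $\lambda=o(r)$, a union bound shows that, with high probability,
$$\|\Xi^\ell_k\|\le r^{1/3}\qquad\text{for all }\ell\text{ and all }k\le K'.\tag{23}$$

*Step 1: following the first unanimous tuple.* Let $\ell_i$ be the leader of node $i$ at time $\tau$, and let $P^i_k$ be the rescaled position of this agent at time $k\ge\tau$. Put
$$\Phi_k=\max_i\|P^i_k\|,\qquad\psi_k=\frac\lambda{Nr}\sum_{t=\tau}^{k-1}a^{\tau-1-t}U_t .$$
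Choose $\rho_1\in(1,2)$ such that $g(x)\le\rho_1^2$ implies $\|x\|\le\varepsilon/12$. Let $\zeta$ be the first $k\ge\tau$ at which $\Phi_k>\rho_1$, or $\psi_k>\varepsilon/2$, or the bound in (23) fails, or $k=K'$.

For $\tau\le k<\zeta$ we have $f_r(C^i_k)\le\Phi_k^2$. An informed node therefore satisfies $\|C^i_k-x^*\|\le r\Phi_k$. An uninformed node satisfies $g(C^i_k)\le\Phi_k^2$, hence $\|C^i_k\|\le\varepsilon/12$. Its leader is then at distance at least $\frac12$ from agent $\ell_i$. By (22), there is a constant $c>0$ such that
$$U_k>0\quad\Longrightarrow\quad\Phi_k\ge1\ \text{ and }\ a^k\ge c .\tag{24}$$
The increments of $\psi$ are thus $O(\lambda/r)=o(1)$, so $\psi_\zeta\le\varepsilon\le s_0$. In particular, at most $Nr/\lambda$ times in $[\tau,\zeta)$ have $U_k>0$.

*Step 2: the error terms.* For a sequence $u$ on $[\tau,\zeta]$, write
$$[u]=\max_k\|u_k\|+\lambda\sum_k\|u_k\| .$$
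The transformation in (6), with $h=\tau$, multiplies this quantity by at most $3$. We claim that $[R_{\tau,\cdot}]=o_{\mathbb P}(r)$ for each agent $\ell_i$. There are three contributions.

First, by (5) and Step 1,
$$[Y^i]\le\Lambda\lambda+\Lambda\lambda^2(1+r/\lambda+rK')=o(r).$$

Second, the noise at times with $U_t>0$ contributes $a^{k-\tau}$ times a martingale. By (22) and (24), its second moment is at most $\Lambda\sigma^2r/\lambda\le\Lambda\lambda r$. Doob's inequality bounds this contribution by $O_{\mathbb P}(\sqrt{\lambda r})=o_{\mathbb P}(r)$.

Third, at times with $U_t=0$ we have $\|X^{\ell_i}_t-C^i_t\|\le4r$. The undiscounted sum of these noise terms is a martingale whose maximum is $O_{\mathbb P}(r\sigma\sqrt{K'})$. By (6), its contribution is $O_{\mathbb P}\big(r\sqrt\lambda\,\log^{3/2}(1/r)\big)=o_{\mathbb P}(r)$.

Consequently, if $e_k$ is the largest value of $\|R_{\tau,k}\|/r$ among the agents $\ell_i$, then $[e]=o_{\mathbb P}(1)$.

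*Step 3: the tuple stays at the needle.* Since $\tau$ is regular, $\Phi_\tau\le1+\eta$. By (12) and convexity,
$$\|P^i_\tau-\psi x^*\|\le1+\eta-\varepsilon\psi/3\qquad\text{for }0\le\psi\le s_0 .$$
Split $\bar C_t$ in (4) into its informed and uninformed parts. For $\tau\le k\le\zeta$ this gives
$$\|P^i_k\|\le a^{k-\tau}\Big(\|P^i_\tau-\psi_kx^*\|+\frac{\varepsilon\psi_k}{12}\Big)+\lambda\sum_{t=\tau}^{k-1}a^{k-1-t}\Phi_t+e_k .$$
With $y_k=\lambda\sum_{t=\tau}^{k-1}a^{k-1-t}(\Phi_t-1)$, we obtain
$$\Phi_k-1\le y_k+a^{k-\tau}(\eta-\varepsilon\psi_k/4)+e_k .$$
It follows that
$$y_{k+1}=ay_k+\lambda(\Phi_k-1)\le y_k+\lambda(a^{k-\tau}\eta+e_k),$$
and therefore
$$\Phi_k\le1+2\eta+[e]-\varepsilon a^{k-\tau}\psi_k/4 .\tag{25}$$

By (24) and (25), $\psi$ can increase at step $k<\zeta$ only if $\psi_k\le4(2\eta+[e])/(\varepsilon c)$. Hence $\psi_\zeta=o_{\mathbb P}(1)$ and $\Phi_\zeta\le1+o_{\mathbb P}(1)$. Together with (23), this shows that $\zeta=K'$ on $\mathcal A_\varepsilon$, up to an event of probability $o(1)$.

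*Step 4: reaching the bottom.* Let $k'$ be the first time with $a^{k'}\le r\log(1/r)$. Then $\tau<k'<K'$. On $\mathcal G\cap\{\zeta=K'\}$, (2), (23) and (8) give
$$a^{-k'}(x^*-b^i_{k'})=X^{\ell_i}_0+o(1)=a^{-\tau}x^*+o(1).$$
This point lies in $D$, because $\lambda\tau\le t_*-\varepsilon$. Some agent of node $i$ starts within $r^{1/(3d)}$ of it. By (2), the distance of that agent from $x^*$ at time $k'$ is at most
$$r\log(1/r)\big(r^{1/(3d)}+r^{1/3}\big)=o(r).$$
So all leaders at time $k'$ are within $o(r)$ of $x^*$.

Follow these new agents from time $k'$ until $K'$, or until their maximal rescaled norm $\Phi'_k$ exceeds $\frac12$. Before this stopping time, all nodes are informed. Step 2 applies without its second contribution and gives $[e']=o_{\mathbb P}(1)$ for the new errors. By (4),
$$\Phi'_k\le a^{k-k'}\Phi'_{k'}+\lambda\sum_{t=k'}^{k-1}a^{k-1-t}\Phi'_t+e'_k .$$
The summation in Step 3 now gives $\Phi'_k\le2\Phi'_{k'}+[e']=o_{\mathbb P}(1)$. The stopping time is therefore $K'$, up to an event of probability $o(1)$, and $\|\bar C_{K'}-x^*\|\le r\Phi'_{K'}=o_{\mathbb P}(r)$. ∎

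The second main result shows that the exponent $d-1/N$ in Theorem 2.9 is sharp.

**Theorem 2.12.** *Let Assumptions 2.1–2.3 hold, with $\alpha=\infty$, $\lambda=o(r)$ and $M\sim m\,r^{-(d-1/N)}$ for some $m\in(0,\infty)$. Let $c_N$ be given by (13). Then, for every $\delta\in(0,1)$,*
$$\mathbb P\big(\|X_\infty-x^*\|\le\delta r\big)\to1-e^{-c_Nm^N},\qquad\mathbb P\big(\|X_\infty\|\le\delta\big)\to e^{-c_Nm^N}.$$

*Proof.* By Lemmas 2.10 and 2.11, the lower limit of the first probability is at least $1-e^{-c_Nm^N}$. By Lemma 2.10 and Lemma 2.7(3), the lower limit of the second is at least $e^{-c_Nm^N}$. The two events are disjoint for small $r$, so both limits follow. ∎

**Remark 2.13.** Take $\lambda=o(r)$ and $M\sim m\,r^{-(d-1)}$ with $c_1m=5$. By Theorem 2.12, one node finds the global minimum with limiting probability $1-e^{-5}>0.99$. By Theorem 2.9, any network of $N\ge2$ such nodes that satisfies Assumption 2.3 finds it with limiting probability $0$. In the plane, one node needs order $r^{-1}$ agents, two nodes need order $r^{-1.5}$ each, and ten nodes need order $r^{-1.9}$ each.

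### 2.4 On finite α, weak coupling and the hitting assumption

**Lemma 2.14.** *Let Assumptions 2.1 and 2.2 hold. Fix $r,N,M,\lambda,\sigma$, and use the same data for all runs. If $\alpha\to\infty$ in $(0,\infty]$ and $W'\to W$ among doubly stochastic matrices, then $X_\infty(\alpha,W')\to X_\infty(\infty,W)$ in probability.*

*Proof.* By Lemma 2.5(1), the limiting run almost surely has no ties. By induction on $k$, the positions, consensus points and tracking variables at time $k$ then converge almost surely. The bound in Lemma 2.4 is uniform in $\alpha$ and $W'$, which gives the claim. ∎

**Corollary 2.15.**

1. *For each family of parameters in Theorem 2.8, 2.9 or 2.12, there is a finite $\alpha_0(r)$ such that the conclusion also holds whenever $\alpha\ge\alpha_0(r)$.*
2. *Let Assumptions 2.1–2.3 hold, with $\alpha=\infty$, $\lambda=o(r)$ and $M\sim m\,r^{-(d-1)}$ for some $m\in(0,\infty)$. There is $\epsilon(r)\in(0,1)$ such that, for the mixing matrix $(1-\epsilon(r))I+\epsilon(r)W$ and every $\delta\in(0,1)$,*
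$$\mathbb P\big(\|X_\infty-x^*\|\le\delta r\big)\to(1-e^{-c_1m})^N .$$

*Proof.* By Lemma 2.14, we can choose $\alpha_0(r)$ so that the output differs from that of the run with $\alpha=\infty$ by at most $r^2$, with probability at least $1-r$. This proves part 1.

For part 2, choose $\epsilon(r)$ in the same way, comparing with the mixing matrix $I$. In that run the nodes are independent serial swarms, and $X_\infty$ is the average of their limits. Apply Theorem 2.12 with $N=1$ to each swarm. ∎

**Remark 2.16.** (i) The rate guaranteed in [1] worsens as the spectral gap of $W$ closes. On the objectives $f_r$, the required swarm size behaves in the opposite way. Every fixed matrix in Assumption 2.3, including full averaging, has exponent $d-1/N$. Sufficiently weak coupling on the same graph succeeds at the serial exponent $d-1$.

(ii) In Theorem 2.8 one may take $N$ so large that $NMr^d\to\infty$ as fast as desired. With high probability, many agents then start within $o(r)$ of $x^*$, and yet $X_\infty\to0$. So a large total number of agents, which suffices for the simplified model of [1, Section 2.2.1], does not suffice for (1). A general guarantee must also require large *local* swarms. This does not contradict [1, Theorem 2.14], which assumes hitting at every iteration up to its horizon.

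## 3 Concluding Remarks

We studied best-agent decentralized CBO on a narrow well, under the consensus condition of [1]. For a fixed connected aperiodic network, the smallest sufficient order of the swarm size per node is $r^{-(d-1/N)}$. At this scale, and for $\lambda=o(r)$, the success probability has an explicit limit. The loss comes from averaging the local consensus points without regard to their objective values, so it persists on the complete graph.

Three cases remain open. We have not treated moderate $\alpha$ or noisy evaluations, and $\alpha_0(r)$ is not explicit. When $\lambda$ is not $o(r)$, we have only the lower bounds. Finally, the benchmark experiments in [1] use noise beyond $\vartheta<1$, together with resampling, and our theorems make no claim about that regime.
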